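\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bP}{{\bm \Pi}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{The Cost of the Product Along with the Sum in Distributed Structured Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malak's structured codes for distributed matrix multiplication give the receiver both an entrywise sum of two correlated sources and their product. We ask how much the product costs beyond the K\"orner-Marton rate of the sum. Let $\bX$ be uniform on $\F_q^N$, with $q$ prime, and let $\bY=\bX+\bZ$ for fixed i.i.d.\ noise of full support. For a receiver that must recover $\bZ$, we prove that the extra cost of a bilinear form $\bX\T\bM\bY$ is $o(N)$ if and only if the positive part of $\frac12\rank(\bM-\bM\T)-H((\bM-\bM\T)\bZ)$ is $o(N)$. The converse covers arbitrary block codes. For doubly symmetric binary $m\times l$ matrices with $l\geq2$, the extra cost of the product is of order $ml$ when the noise entropy per entry is below $1/2$, and $O(l^2)$ when it is above. For binary inner products, the cost depends on how the correlated entries are paired. With Malak's pairing, the known rate is optimal within $O(1/m)$ bits. A pairing along cycles of a fixed length of at least three forces a cost linear in $m$ below an explicit noise threshold.
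\end{abstract}

\section{Introduction}
Inner products can be computed from lengths: one needs only the squared lengths of two vectors and of their difference. This is well suited to distributed compression. Each source knows its own length, and the linear code of K\"orner and Marton \cite{KM} delivers the difference at a rate that can be far below the Slepian-Wolf rate \cite{SW}.

Malak \cite{M1} turned a finite-field identity of this kind, related to that of Winograd \cite{Win}, into a source code. For a doubly symmetric binary source (DSBS) of length $m$ and crossover probability $p$, the code delivers the modulo-two sum and the inner product at a sum rate of
\begin{align}
\label{eq:malak}
2mh(p)+2\big(1-(1-p)^m\big)\ .
\end{align}
The first term is the optimal rate for the sum alone, so the inner product costs less than two further bits. The identity relies on symmetry. It extends to symmetric matrix products, whereas non-symmetric products are treated in \cite{M1} by a larger embedding. Each of these schemes gives the receiver an entrywise sum along with the product.

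This raises a question: \emph{for which products is the extra cost negligible, when all codes are allowed?} We answer it for every bilinear form of a uniform source and its noisy copy, when the receiver must also recover their difference. The results are as follows.
\begin{itemize}
\item For fixed $p$, the rate (\ref{eq:malak}) is optimal within $O(1/m)$ bits for the task that it solves (Proposition~\ref{prop:two}).
\item For i.i.d.\ noise of full support over a prime field, one number decides whether the extra cost is linear in the dimension. It compares the rank of the skew part of the form with the noise entropy seen by that part (Propositions~\ref{prop:conv} and~\ref{prop:ach}, Corollary~\ref{cor:iff}).
\item For DSBSs, this gives exact noise thresholds for permuted inner products and for matrix products (Corollaries~\ref{cor:cycles}--\ref{cor:heis}). For fixed $l$ and small $p$, we also find the order in $p$ of the cost per entry (Proposition~\ref{prop:small}).
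\end{itemize}
The main contribution is the converse in Proposition~\ref{prop:conv}.

{\bf Connections to the state of the art.} For our sources, the cut-set bound and the argument of Han and Kobayashi \cite{HK} give the K\"orner-Marton rate as a lower bound. The journal version of \cite{M1} develops converses from \cite{HK} and from a strong converse for coding with side information \cite{M2}. These are tight for a class of sources as $q\to\infty$, and over $\F_2$ they bound the optimality gaps of the schemes. Nair and Wang \cite{NW} obtained single-letter bounds beyond the cut-set bound for binary modulo sums, and our proof of Proposition~\ref{prop:two} is in the same spirit. Information bounds for two-party protocols that compute inner and matrix products appear in \cite{CZ}.

The linear cost found here is of a different nature. It is caused by a single output symbol, and it disappears if one source can overhear the other. We know of no earlier bound that detects it. Our proof adapts the symmetry argument from the inverse theory of the Gowers $U^3$ norm \cite{GT,Sam} to a pair of encoders with correlated inputs. The matching direct part is the easier half. It combines the scheme of Ahlswede and Han \cite{AH} with the usual averaging over self-orthogonal codes \cite{MST,CRSS}.

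{\bf Notation.} The field size $q$ is prime, and logarithms, entropies and rates are to base $q$. We write $x^+=\max\{x,0\}$ and
\[
h_q(\beta)=\beta\log(q-1)-\beta\log\beta-(1-\beta)\log(1-\beta)\ ,
\]
with $h=h_2$. The Hamming weight of $\xi$ is $|\xi|$. An expectation over a lower-case variable is a uniform average. With $\omega=\exp(2\pi\sqrt{-1}/q)$, the Fourier transform is $\widehat F(\xi)=\E_xF(x)\omega^{-\xi\T x}$.

\section{System Model and Main Results}
Source 1 observes a uniform vector $\bX\in\F_q^N$, and Source 2 observes $\bY=\bX+\bZ$. The noise $\bZ$ is independent of $\bX$. Its entries are i.i.d.\ with a PMF $P_Z$ that has full support and is not uniform.

The sources separately encode $n$ i.i.d.\ copies, using arbitrary maps with at most $q^{nR_1}$ and $q^{nR_2}$ values. The receiver must recover \emph{both} $\bZ$ and one or more given bilinear forms of $(\bX,\bY)$, for all $n$ copies, with a block error probability that vanishes as $n\to\infty$. Let $R^\Sigma$ be the infimum of the achievable values of $R_1+R_2$. The optimal sum rate for $\bZ$ alone is $2H(\bZ)$ \cite{KM,HK}. We call
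\begin{align}
\Delta=R^\Sigma-2H(\bZ)\ \geq\ 0
\end{align}
the \emph{excess rate}.

Our main example is the \emph{DSBS model}. Here $\bA$ is uniform on $\F_2^{m\times l}$, and
\begin{align}
\label{eq:model}
\bB=\bP\bA+\bZ\ ,
\end{align}
where $\bP$ is a permutation matrix and $\bZ$ has i.i.d.\ ${\rm Bern}(p)$ entries, $0<p<1/2$. The receiver wants $\bZ$ and $\bA\T\bB$. This fits the above setting with $N=ml$, $\bX=\bP\bA$ and $\bY=\bB$, since $\bA\T\bB=\bX\T\bP\bY$.

\subsection{Distributed Computation of Inner Products}
The source of \cite[Corollary 1]{M1} is the case $l=1$ of (\ref{eq:model}) in which $\bP$ exchanges the two halves of a vector. The triple $({\bf U},{\bf V},W)$ decoded there is equivalent to $(\bZ,\langle\bA,\bB\rangle)$.

\begin{prop}
\label{prop:two}
{\bf (The two extra bits are needed.)} In the DSBS model, let $l=1$, let $m$ be even, and let $\bP$ exchange the two halves. With $c=1-(1-p)^m$ and $\theta=\min\{2p,\,1-h(p)\}$,
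\begin{align}
2c-\frac{16}{\theta m}\ \leq\ \Delta\ \leq\ 2c\ .
\end{align}
In particular, $\Delta\to2$ as $m\to\infty$ for every fixed $p$.
\end{prop}

\begin{proof}
The upper bound is (\ref{eq:malak}). Appendix~\ref{app:two} proves the lower bound.
\end{proof}

\subsection{Distributed Computation of Bilinear Forms}
We now let the receiver ask for $\bZ$ and one form $\bX\T\bM\bY$, where $\bM\in\F_q^{N\times N}$ is arbitrary. Define
\begin{align}
\label{eq:gamma}
\bJ=\bM-\bM\T\ ,\qquad \gamma=\tfrac12\rank\bJ-H(\bJ\bZ)\ .
\end{align}
The form is symmetric on a subspace exactly when $\bJ$ vanishes on it, and the least codimension of such a subspace is $\frac12\rank\bJ$. Informally, $\gamma$ counts the parity checks needed to reach such a subspace that are of no help in decoding $\bZ$. The next result shows that no encoding, however nonlinear, avoids paying for them when $\gamma$ is of order $N$.

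\begin{prop}
\label{prop:conv}
{\bf (A converse for all codes.)} Let $\rho=\max_{s\neq0}|\sum_zP_Z(z)\omega^{sz}|$, so that $0<\rho<1$. For every $\bM$ and every $\beta\in[0,1-1/q]$,
\begin{align}
\label{eq:conv}
\Delta\ \geq\ \min\Big\{\beta N\log\frac1\rho\,,\ \gamma-Nh_q(\beta)\Big\}\ .
\end{align}
\end{prop}

\begin{proof}
We bound one quadratic functional of the two encoders in two ways. Correct decoding makes it large. On the other hand, the noise damps its high frequencies, and the rank of $\bJ$ limits each of its low frequencies. See Appendix~\ref{app:conv}.
\end{proof}

If Source 2 could overhear Source 1, it could decode $\bX$ from a message of rate $H(\bZ)$ and then send $\bZ$ and the value of the form. The excess rate would be at most $1$. Hence (\ref{eq:conv}) is a consequence of separate encoding.

\begin{prop}
\label{prop:ach}
{\bf (Coding along an isotropic subspace.)} Let $\sigma=\frac12\sqrt N\log(\max P_Z/\min P_Z)$. For every $\bM$,
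\begin{align}
\label{eq:ach}
\Delta\ \leq\ \gamma^++\sigma+7\ .
\end{align}
If $\gamma<0$, then also $\Delta\leq\sigma^2/(4|\gamma|)+7$. If $\bM$ is symmetric, then $\Delta\leq6$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

Together, the two bounds characterize the forms whose cost is negligible.

\begin{cor}
\label{cor:iff}
Fix $q$ and $P_Z$. For any sequence of matrices $\bM$ with $N\to\infty$,
\begin{align}
\Delta=o(N)\quad\Longleftrightarrow\quad\gamma^+=o(N)\ .
\end{align}
Moreover, for fixed $g>0$, we have $\Delta=\Theta(N)$ if $\gamma\geq gN$, and $\Delta=O(1)$ if $\gamma\leq-gN$.
\end{cor}

\begin{proof}
If $\gamma\geq gN$, apply (\ref{eq:conv}) with a fixed $\beta>0$ such that $h_q(\beta)\leq g/2$. This gives $\Delta=\Omega(N)$, also along subsequences. The upper bounds follow from Proposition~\ref{prop:ach}, since $\gamma\leq N/2$ and $\sigma^2=O(N)$.
\end{proof}

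\subsection{Thresholds for Inner Products and Matrix Products}
The permutation in \cite[Corollary 1]{M1} is an involution. Changing it leaves all marginals and the Slepian-Wolf region unchanged, but it can change the cost of the inner product from bounded to linear.

\begin{cor}
\label{cor:cycles}
In the DSBS model, let $l=1$, fix $p$, and let all cycles of $\bP$ have the same fixed length $k$. As $m\to\infty$:
\begin{itemize}
\item If $k\leq2$, then $\Delta\leq6$.
\item If $k\geq3$, there is a threshold $p_k\in(0,1/2)$ such that $\Delta=\Theta(m)$ for $p<p_k$, and $\Delta=O(1)$ for $p>p_k$.
\end{itemize}
The threshold is the unique solution of
\[
H(Z_1+Z_3,\,Z_2+Z_4,\dots,Z_k+Z_2)=\frac{k-\gcd(k,2)}{2}\ ,
\]
where the $k$ sums are taken with indices modulo $k$. For example, $p_3\approx0.0677$ and $p_4\approx0.0584$. If $\bP$ is a single cycle of length $m$, the same dichotomy holds with threshold $h^{-1}(1/2)\approx0.1100$.
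\end{cor}

For matrices, the off-diagonal entries of $\bA\T\bB$ are non-symmetric forms even when $\bP={\bf I}$.

\begin{cor}
\label{cor:matrix}
In the DSBS model, let $l\geq2$.
\begin{itemize}
\item If $h(p)<1/2$, then $\Delta=\Theta(ml)$ for every $\bP$.
\item If $h(p)>1/2$ and $\bP^2={\bf I}$, then $\Delta=O(l^2)$.
\end{itemize}
The implied constants depend only on $p$.
\end{cor}

For some structured matrices the sum is part of the product. The converse then applies to the original problem of \cite{M1}, in which only $\bA\T\bB$ is requested.

\begin{cor}
\label{cor:heis}
Let $\bX=(\bX_1,\bX_2)$ and $\bY=(\bY_1,\bY_2)$ form a DSBS of length $2m$ with fixed $p\in(0,1/2)$, and let
\[
\bA\T=\begin{bmatrix}1&\bX_1\T&0\\0&{\bf I}_m&\bX_2\\0&0&1\end{bmatrix},\quad
\bB=\begin{bmatrix}1&\bY_1\T&0\\0&{\bf I}_m&\bY_2\\0&0&1\end{bmatrix}.
\]
The optimal sum rate for computing $\bA\T\bB$ alone exceeds the cut-set bound $4mh(p)$ by $\Theta(m)$ if $h(p)<1/2$, and by $O(1)$ if $h(p)>1/2$.
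\end{cor}

Corollaries~\ref{cor:cycles}--\ref{cor:heis} are proved in Appendix~\ref{app:cor}. Finally, for strongly correlated sources and fixed $l$, the converse has the right order in $p$.

\begin{prop}
\label{prop:small}
{\bf (Strongly correlated sources.)} In the DSBS model, let $p\leq0.01$. Suppose that $l\geq2$, or that $l=1$ and $\bP$ has no cycle of length $1$ or $2$. Then
\begin{align}
\frac{p\,ml}{20}\ \leq\ \Delta\ \leq\ (6pm+1)\,l^2\ .
\end{align}
\end{prop}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

{\bf Discussion.}
The results locate the boundary between a negligible and a linear excess rate. They do not give the exact slope on the linear side. When $\gamma=gN$ with $g$ small, the bounds (\ref{eq:conv}) and (\ref{eq:ach}) differ by a factor of order $\log(1/g)$ as $N\to\infty$. In Proposition~\ref{prop:small}, the terms linear in $m$ differ by a factor of order $l$.

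Apart from Corollary~\ref{cor:heis}, the lower bounds assume that the receiver recovers $\bZ$. This can be relaxed in part. Suppose that a code for the product alone lets the receiver confine $\bZ^n$, with high probability, to a list of $q^{n\lambda}$ candidates. Appending a common random linear hash of rate just above $\lambda$ at each source identifies $\bZ^n$. The sum rate of the code is therefore at least $2H(\bZ)+\Delta-2\lambda$. Whether a code that leaves much of $\bZ$ unknown can avoid the linear cost remains open.

\appendix

\subsection{Proof of Proposition~\ref{prop:two}}
\label{app:two}
We use the standard tensorization argument for comparing channels \cite{KM77}.

\begin{lem}
\label{lem:hybrid}
Let $X_1,\dots,X_n$ be independent, and let $O^n$ and $O'^n$ be the outputs of two memoryless channels with input $X^n$. Suppose that $I(U;O_t)\leq I(U;O'_t)+\epsilon$ whenever $U-X_t-(O_t,O'_t)$ is a Markov chain. Then $I(U;O^n)\leq I(U;O'^n)+n\epsilon$ whenever $U-X^n-(O^n,O'^n)$ is a Markov chain.
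\end{lem}

\begin{proof}
The variable $C_t=(O_1,\dots,O_{t-1},O'_{t+1},\dots,O'_n)$ is independent of $(X_t,O_t,O'_t)$. Hence
\begin{multline*}
I(U;C_t,O_t)-I(U;C_t,O'_t)\\
=I(U,C_t;O_t)-I(U,C_t;O'_t)\leq\epsilon\ .
\end{multline*}
The left sides telescope when summed over $t$.
\end{proof}

Since $\bP$ is symmetric with zero diagonal, the inner product is $f=\bX\T\bP\bZ=\bY\T\bP\bZ$. Thus $H(\bZ,f)=H(\bZ)+c$, and the problem is symmetric in the two sources. Put $\eta=2/(\theta m)$. We may assume $\eta\leq1$, as the claim is otherwise trivial.

{\bf One copy:} Let $(U,\bX)$ be independent of $\bZ$. Let $\cI$ be an independent random set that contains each of the $m$ coordinates independently with probability $\theta$. Given $U=u$, let $\bX'$ and $\bX''$ be independent with the conditional law of $\bX$. Then
\begin{align*}
1-H(f\,|\,\bZ,U=u)
&\overset{(a)}{\leq}\E(-1)^{(\bX'+\bX'')\T\bP\bZ}\\
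&=\E(1-2p)^{|\bX'+\bX''|}\\
&\overset{(b)}{\leq}\mathbb{P}(\bX'_\cI=\bX''_\cI)\\
&\overset{(c)}{\leq}\eta\big(\E|\cI|-H(\bX'_\cI|\cI)+3\big)\ .
\end{align*}
Step $(a)$ uses $1-h(\frac{1+s}{2})\leq s^2$, and $(b)$ uses $\theta\leq2p$. For $(c)$, fix $\cI$ and let $s$ be the largest probability of a value of $\bX'_\cI$. The collision probability is at most $s$, and $H(\bX'_\cI)\leq1+(1-s)|\cI|$. Hence $s\leq\eta(|\cI|-H(\bX'_\cI)+1)$ when $|\cI|\geq\theta m/2$. By Chebyshev's inequality, $|\cI|<\theta m/2$ has probability at most $2\eta$. Averaging over $u$ gives
\[
I(U;\bZ,f)\leq\eta\big(I(U;\bX_\cI|\cI)+3\big)\ .
\]

Write $p*x=p(1-x)+(1-p)x$. The function $v\mapsto h(p*h^{-1}(v))$ is convex on $[0,1]$ \cite{WZ}, so it lies below its chord. This yields $\theta(1-h(x))\leq1-h(p*x)$ for all $x$. Lemma~\ref{lem:hybrid}, applied across the $m$ coordinates, now gives $I(U;\bX_\cI|\cI)\leq I(U;\bY)$. Therefore
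\begin{align}
\label{eq:onecopy}
I(U;\bZ,f)\leq\eta I(U;\bY)+3\eta\ .
\end{align}

{\bf Many copies:} Let $S_1,S_2$ be the two messages. The term $\eta I(U;\bY)$ is the information carried by a channel that reveals $\bY$ with probability $\eta$ and otherwise erases it. By independence of the copies, for any set $\mathcal T\subseteq\{1,\dots,n\}$,
\[
I(S_1;\bY_{\mathcal T})\leq\sum_{t\in\mathcal T}I(S_1;\bY_t|\bY^{t-1})\ .
\]
So (\ref{eq:onecopy}) and Lemma~\ref{lem:hybrid} imply
\begin{align}
\label{eq:many}
I(S_1;\bZ^n,f^n)\leq\eta I(S_1;\bY^n)+3\eta n\ .
\end{align}
Fano's inequality gives
\begin{align*}nR_1&\geq I(S_1;\bY^n)+H(S_1|\bY^n)\\
&\geq I(S_1;\bY^n)+nH(\bZ)-o(n)\ ,\\
nR_2&\geq H(\bZ^n,f^n|S_1)-o(n)\\
&=n(H(\bZ)+c)-I(S_1;\bZ^n,f^n)-o(n)\ .
\end{align*}
With $a_i=R_i-H(\bZ)$, these bounds and (\ref{eq:many}) show that $a_2+\eta a_1\geq c-3\eta$. Adding the symmetric inequality gives $(1+\eta)\Delta\geq2c-6\eta$. Since $\Delta\leq2$, we obtain $\Delta\geq2c-8\eta$.

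\subsection{Proof of Proposition~\ref{prop:conv}}
\label{app:conv}
Consider a sequence of codes with vanishing error and encoders $\phi_1,\phi_2$, and fix $\epsilon>0$. Let $L=nN$, and regard the $n$ copies as vectors $X,Y,Z\in\F_q^L$. Write $P$ for the PMF of $Z$. Let $M$ and $J$ be block diagonal with $n$ blocks $\bM$ and $\bJ$, respectively. By adding its $n$ decoded values, the receiver obtains an estimate of $X\T MY$.

{\bf Step 1: The message classes are small.}
For a subspace $\cK\subseteq\F_q^N$, put
\[
\tau_\cK=q^{-n(H(\bZ\,|\,\bZ\bmod\cK)-2\epsilon)}\ .
\]
Call $x$ \emph{$\cK$-light} if at most a fraction $\tau_\cK$ of the coset $x+\cK^n$ is mapped to the message $\phi_1(x)$. Define $\cK$-light inputs $y$ in the same way, using $\phi_2$.

\begin{lem}
\label{lem:light}
With probability tending to one, both $X$ and $Y$ are $\cK$-light.
\end{lem}

\begin{proof}
Condition on $Y$ and on the coset $X+\cK^n$. Since $Y$ is independent of $Z$, the conditional PMF of $Z$ is $P(z\,|\,z\bmod\cK^n)$. The points of the coset that are not light use at most $1/\tau_\cK$ messages. Hence at most $1/\tau_\cK$ values of $z$ are decoded correctly while $X$ is not light.

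Among these values, those with $P(z\,|\,z\bmod\cK^n)\leq\tau_\cK q^{-n\epsilon}$ have total conditional probability at most $q^{-n\epsilon}$. By the law of large numbers, $Z$ satisfies this inequality with probability tending to one. As the decoding error vanishes, the claim for $X$ follows. The proof for $Y$ is the same.
\end{proof}

From now on, $\cK=\ker\bJ$ and $r=\rank\bJ$. Call an input \emph{light} if it is light both for $\cK$ and for $\F_q^N$. The two thresholds are
\[
\tau_\cK=q^{-n(H(\bZ)-H(\bJ\bZ)-2\epsilon)}\ ,\quad \tau_0=q^{-n(H(\bZ)-2\epsilon)}\ .
\]
Let $f_i$ be the indicator of the light $x$ with $\phi_1(x)=i$, and $g_j$ that of the light $y$ with $\phi_2(y)=j$. The functional that we bound is
\begin{align*}
\mathcal E&=\sum_zP(z)\sum_{i,j}|\Lambda_{ij}(z)|^2\ ,\\
\Lambda_{ij}(z)&=\E_x\,f_i(x)\,g_j(x+z)\,\omega^{x\T M(x+z)}\ .
\end{align*}

{\bf Step 2: Correct decoding makes $\mathcal E$ large.}
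On messages $(i,j)$, let $z_{ij}$ and $d_{ij}$ be the estimates of $Z$ and $X\T MY$. Let $\mathcal G$ be the set of pairs with $P(z_{ij})\leq q^{-n(H(\bZ)-\epsilon)}$. The sum
\[
\sum_{(i,j)\in\mathcal G}P(z_{ij})\,\omega^{-d_{ij}}\Lambda_{ij}(z_{ij})
\]
is the expectation of a random variable of modulus at most one. That variable equals $1$ when $X$ and $Y$ are light, both estimates are correct, and $P(Z)\leq q^{-n(H(\bZ)-\epsilon)}$. The sum therefore tends to $1$. By the Cauchy-Schwarz inequality,
\begin{align}
1-o(1)&\leq\Big(\sum_{(i,j)\in\mathcal G}P(z_{ij})\Big)\,\mathcal E\nonumber\\
&\leq q^{n(R_1+R_2-H(\bZ)+\epsilon)}\,\mathcal E\ .\label{eq:lower}
\end{align}

{\bf Step 3: Separating the two encoders.}
For $u\in\F_q^L$, define
\begin{align*}
F_u(x)&=\omega^{x\T Mu}\sum\nolimits_if_i(x)f_i(x+u)\ ,\\
G_u(y)&=\omega^{y\T M\T u}\sum\nolimits_jg_j(y)g_j(y+u)\ ,
\end{align*}
and let $w_1(\xi)=\E_u|\widehat F_u(\xi)|^2$ and $w_2(\xi)=\E_u|\widehat G_u(\xi)|^2$. Then
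\begin{align}
\mathcal E&\overset{(a)}{=}\E_u\,\omega^{u\T Mu}\sum_zP(z)\,\E_xF_u(x)G_u(x+z)\nonumber\\
&\overset{(b)}{=}\E_u\,\omega^{u\T Mu}\sum_\xi\widehat F_u(-\xi)\,\widehat G_u(\xi)\,\E\,\omega^{\xi\T Z}\nonumber\\
&\overset{(c)}{\leq}\frac12\sum_\xi\rho^{|\xi|}\big(w_1(\xi)+w_2(\xi)\big)\ .\label{eq:split}
\end{align}
In $(a)$ we expand $|\Lambda_{ij}(z)|^2$ as an average over two points $x+u$ and $x$, and use
\[
(x+u)\T M(y+u)-x\T My=x\T Mu+u\T My+u\T Mu\ .
\]
Step $(b)$ is Fourier inversion. Step $(c)$ uses $|\E\,\omega^{\xi\T Z}|\leq\rho^{|\xi|}$ and $2|ab|\leq|a|^2+|b|^2$.

The $f_i$ have disjoint supports, so Parseval's identity and lightness give
\begin{align}
\label{eq:mass}
\sum_\xi w_1(\xi)=\E_{x,u}\sum_if_i(x)f_i(x+u)\leq\tau_0\ .
\end{align}
The same holds for $w_2$.

{\bf Step 4: The rank of $J$ limits every frequency.}

\begin{lem}
\label{lem:rank}
For every $\xi$, both $w_1(\xi)$ and $w_2(\xi)$ are at most $q^{-nr/2}\tau_\cK$.
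\end{lem}

\begin{proof}
We treat $w_1$. For $w_2$, replace $M$ by $M\T$, which only changes the sign of $J$.

Give the complex functions on $\F_q^L$ the inner product $\langle f,g\rangle=\E_x\overline{f(x)}g(x)$. The Weyl operators
\[
(T_vf)(x)=\omega^{v\T Mx}f(x+v)
\]
are unitary, and direct substitution shows that
\begin{align}
\label{eq:weyl}
T_vT_s=\omega^{s\T Mv}\,T_{v+s}=\omega^{s\T Jv}\,T_sT_v\ .
\end{align}
Define $\Phi f=\sum_i\langle f_i,f\rangle f_i$ and $\bar\Phi=\E_sT_s\Phi T_s^*$. Both operators are positive semidefinite, and $\tr\Phi=\sum_i\E_xf_i(x)\leq1$.

We have $|\widehat F_u(\xi)|^2=\E_{x,v}F_u(x+v)\overline{F_u(x)}\omega^{-\xi\T v}$. The phase in $F_u(x+v)\overline{F_u(x)}$ is $\omega^{v\T M(x+u)}\omega^{-v\T Mx}$. Averaging over the independent points $x$ and $x+u$ therefore gives
\begin{align}
w_1(\xi)&=\E_v\,\omega^{-\xi\T v}\sum_{i,i'}|\langle f_i,T_vf_{i'}\rangle|^2\nonumber\\
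&\leq\tr(\Phi\bar\Phi)\leq\|\bar\Phi\|\ ,\label{eq:norm}
\end{align}
where $\|\cdot\|$ is the operator norm.

The matrix $J$ is alternating, with rank $nr$ and kernel $\cK^n$. Hence there is a subspace $\cV\supseteq\cK^n$ of size $q^{nr/2}|\cK^n|$ with $s\T Jv=0$ for all $s,v\in\cV$. By (\ref{eq:weyl}), the operators $T_v$ with $v\in\cV$ commute. Consider a joint eigenspace, on which $T_v$ acts as a scalar $\chi(v)$ of modulus one. The orthogonal projection onto it is
\[
P_\chi=\E_{v\in\cV}\,\overline{\chi(v)}\,T_v\ .
\]
Indeed, if $\chi'$ belongs to another joint eigenspace, then (\ref{eq:weyl}) shows that $\chi'\overline\chi$ is a nontrivial character of $\cV$, whose average is zero.

Again by (\ref{eq:weyl}), $\tr(\bar\Phi T_v)=\tr(\Phi T_v)\,\E_s\omega^{s\T Jv}$, which vanishes unless $v\in\cK^n$. Consequently,
\begin{align*}
\tr(\bar\Phi P_\chi)&\leq q^{-nr/2}\,\E_{v\in\cK^n}|\tr(\Phi T_v)|\\
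&\leq q^{-nr/2}\,\E_{v\in\cK^n}\E_x\sum_if_i(x)f_i(x+v)\\
&\leq q^{-nr/2}\tau_\cK\ ,
\end{align*}
where the last step is $\cK$-lightness. Finally, $\bar\Phi$ commutes with every $T_v$, so it preserves each joint eigenspace. On each of them its norm is at most its trace. Thus $\|\bar\Phi\|\leq q^{-nr/2}\tau_\cK$, and (\ref{eq:norm}) completes the proof.
\end{proof}

{\bf Step 5: Combining the bounds.}
At most $q^{Lh_q(\beta)}$ frequencies have $|\xi|\leq\beta L$. In (\ref{eq:split}), apply Lemma~\ref{lem:rank} to these frequencies and (\ref{eq:mass}) to the others. Since $q^{-nr/2}\tau_\cK=q^{-n\gamma}\tau_0$, we obtain
\[
\mathcal E\leq\tau_0\big(\rho^{\beta nN}+q^{-n(\gamma-Nh_q(\beta))}\big)\ .
\]
Substituting this into (\ref{eq:lower}) and letting $n\to\infty$ gives
\begin{multline*}
R_1+R_2\geq2H(\bZ)-3\epsilon\\
+\min\{\beta N\log(1/\rho),\ \gamma-Nh_q(\beta)\}\ .
\end{multline*}
Letting $\epsilon\to0$ proves (\ref{eq:conv}).

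\subsection{Proof of Proposition~\ref{prop:ach}}
\label{app:ach}
We use K\"orner-Marton coding with side information \cite{KM,AH,Csi}. Suppose that the sources observe i.i.d.\ copies of vectors ${\bf E}_1,{\bf E}_2$ over a prime field, and the receiver knows jointly i.i.d.\ side information $W$. Then the receiver can recover ${\bf E}_1-{\bf E}_2$ with vanishing error if each source uses any rate above $H({\bf E}_1-{\bf E}_2\,|\,W)$.

\begin{lem}
\label{lem:code}
If $k$ bilinear forms are requested and each is symmetric on a subspace $\cV\subseteq\F_q^N$, then
\[
\Delta\leq\codim\cV-H(\bZ\bmod\cV)+6k\ .
\]
\end{lem}

\begin{proof}
{\bf Encoding:} The sources convey $\bX\bmod\cV$ and $\bY\bmod\cV$ at the Slepian-Wolf sum rate $\codim\cV+H(\bZ\bmod\cV)$. They then convey $\bZ$ at the sum rate $2H(\bZ\,|\,\bZ\bmod\cV)$. The total so far is $2H(\bZ)+\codim\cV-H(\bZ\bmod\cV)$.

Fix a complement of $\cV$, and write $x=x_0+v$ and $y=y_0+v'$ with $v,v'\in\cV$. For each requested form $b$, there is a function $Q$ on $\cV$ with
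\begin{align}
\label{eq:polar}
2b(v,v')=Q(v)+Q(v')-Q(v'-v)\ .
\end{align}
For odd $q$, take $Q(v)=b(v,v)$. For $q=2$, fix a basis of $\cV$, lift the symmetric matrix $G$ of $b$ and the coordinates of $v$ to integers in $\{0,1\}$, and take $Q(v)=v\T Gv\bmod4$. This expression depends only on $v$ modulo $2$, so (\ref{eq:polar}) holds modulo $4$. Source 1 sends $b(x_0,v)$ and $Q(v)$, and Source 2 sends $b(v',y_0)$ and $Q(v')$. This takes at most six symbols per form.

{\bf Decoding:} The receiver knows $x_0$, $y_0$ and $\delta=v'-v$. It obtains $b(v,v')$ from (\ref{eq:polar}) and computes
\begin{multline*}
b(x,y)=b(x_0,y_0)+b(x_0,v)+b(x_0,\delta)\\
+b(v',y_0)-b(\delta,y_0)+b(v,v')\ .
\end{multline*}
Every term on the right is available to it.
\end{proof}

\begin{lem}
\label{lem:random}
Let $\bJ$ be any alternating $N\times N$ matrix of rank $r$, and let $\gamma=r/2-H(\bJ\bZ)$. There is a subspace $\cV$ of codimension $r/2$ on which $\bJ$ vanishes, with
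\[
r/2-H(\bZ\bmod\cV)\leq1+\gamma^++\sigma\ .
\]
If $\gamma<0$, the right side can be replaced by $1+\sigma^2/(4|\gamma|)$.
\end{lem}

\begin{proof}
The case $r=0$ is trivial. Otherwise, choose $\cV$ uniformly among the maximal subspaces on which $\bJ$ vanishes. Each has codimension $r/2$ and contains $\cK=\ker\bJ$. The symplectic group of $\F_q^N/\cK$ is transitive on nonzero vectors. So a fixed vector outside $\cK$ lies in $\cV$ with probability $(q^{r/2}-1)/(q^r-1)\leq q^{-r/2}$.

Let $\imath(z)=-\log\mathbb{P}(\bZ\in z+\cK)$. The average over $\cV$ of $\mathbb{P}(\bZ\in z+\cV)$ is then at most $q^{-\imath(z)}+q^{-r/2}$. By Jensen's inequality,
\begin{align*}
r/2-\E_\cV H(\bZ\bmod\cV)&\leq\E\log\big(1+q^{r/2-\imath(\bZ)}\big)\\
&\leq1+\E(\gamma+\zeta)^+\ ,
\end{align*}
where $\zeta=H(\bJ\bZ)-\imath(\bZ)$ has mean zero.

Changing one entry of $z$ changes $\imath(z)$ by at most $d=\log(\max P_Z/\min P_Z)$. A function of $N$ independent variables with this property has variance at most $Nd^2/4=\sigma^2$ \cite[Cor.~3.2]{BLM}. Hence $\E(\gamma+\zeta)^+\leq\gamma^++\sigma$. For $\gamma<0$, use $(\gamma+\zeta)^+\leq\zeta^2/(4|\gamma|)$ instead.
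\end{proof}

Lemmas~\ref{lem:code} and~\ref{lem:random}, with $k=1$, give the first two bounds of the proposition. For symmetric $\bM$, apply Lemma~\ref{lem:code} with $\cV=\F_q^N$.

\subsection{Proofs of Corollaries~\ref{cor:cycles}--\ref{cor:heis}}
\label{app:cor}
{\bf Corollary~\ref{cor:cycles}:} Here $\bM=\bP$ and $\bJ=\bP+\bP\T$. For $k\leq2$, the form is symmetric. On a cycle of length $k\geq3$, the kernel of $\bJ$ is given by $x_{i+2}=x_i$, so the rank is $r_k=k-\gcd(k,2)$. Thus $\gamma=\frac mk(r_k/2-H_k(p))$, where $H_k(p)$ is the entropy in the statement.

The function $H_k$ is continuous, with $H_k(0)=0$ and $H_k(1/2)=r_k$. Increasing $p$ adds independent noise of full support, which strictly increases the entropy of a nonuniform law. Hence $H_k(p)=r_k/2$ has a unique solution, and Corollary~\ref{cor:iff} applies on either side of it.

For $k=3$, the equation is $h(s)+s\log3=1$ with $s=3p(1-p)$. For $k=4$, it is $h(2p(1-p))=1/2$. For a single cycle of length $m$, the kernel has dimension at most $2$, so $\gamma=m(1/2-h(p))+O(1)$.

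{\bf Corollary~\ref{cor:matrix}:} The receiver can compute the single form
\begin{align}
\label{eq:pairs}
\sum_{j=1}^{\lfloor l/2\rfloor}(\bA\T\bB)_{2j-1,\,2j}\ .
\end{align}
Its matrix $\bJ$ equals $\left[\begin{smallmatrix}0&\bP\\ \bP\T&0\end{smallmatrix}\right]$ on each pair of columns, and is zero on an unpaired column. If $h(p)<1/2$, then
\[
\gamma=m\lfloor l/2\rfloor(1-2h(p))\geq N(1-2h(p))/3\ ,
\]
and (\ref{eq:conv}) gives $\Delta=\Omega(ml)$. Slepian-Wolf coding gives $\Delta\leq ml$.

Now let $h(p)>1/2$ and $\bP^2={\bf I}$. Let ${\bf d}$ be the diagonal of the symmetric matrix $\bP$. Then $\bP'=\bP+{\bf d}{\bf d}\T$ is alternating, with a kernel of dimension at most $1$. Apply Lemma~\ref{lem:random} to $\bP'$ and one column $\bZ_j$, for which $\gamma\leq m(1/2-h(p))+1$. This gives a subspace $\mathcal C\subseteq\F_2^m$ on which $\bP'$ vanishes, with $\codim\mathcal C-H(\bZ_j\bmod\mathcal C)$ bounded in terms of $p$ alone.

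All $l^2$ entries of $\bX\T\bP'\bY$ vanish, as forms, on $\mathcal C^l$. By Lemma~\ref{lem:code}, they can be computed with excess rate $O(l^2)$. Sending ${\bf d}\T\bX$ and ${\bf d}\T\bY$ takes $2l$ more bits and yields $\bX\T\bP\bY$.

{\bf Corollary~\ref{cor:heis}:} The nonconstant entries of $\bA\T\bB$ are $\bX_1+\bY_1$, $\bX_2+\bY_2$ and $\bX_1\T\bY_2$. The product is therefore equivalent to $\bZ$ together with one bilinear form. For this form, $\bJ$ is invertible and $\gamma=m(1-2h(p))$. Corollary~\ref{cor:iff} applies.

\subsection{Proof of Proposition~\ref{prop:small}}
\label{app:small}
{\bf Converse:} Use the form (\ref{eq:pairs}) if $l\geq2$, and the inner product if $l=1$. By Appendix~\ref{app:cor}, $\rank\bJ\geq N/2$ in both cases. Hence $\gamma\geq N(1/4-h(0.01))>0.169N$. Take $\beta=0.02$, for which $h(\beta)<0.142$. Since $\rho=1-2p$, the bound (\ref{eq:conv}) gives
\[
\Delta\geq N\min\{0.04\,p/\ln2,\ 0.027\}\geq pN/20\ .
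\]

{\bf Encoding:} Each of the $l^2$ requested forms can be written as
\[
\bX\T\bM\bY=\bX\T\bM\bX+\sum\nolimits_{i,j}M_{ij}X_iZ_j\ .
\]
In total, $ml^2$ index pairs $(i,j)$ occur with a nonzero coefficient. Source 1 sends the $l^2$ bits $\bX\T\bM\bX$, and the sources convey $\bZ$ at the sum rate $2H(\bZ)$. With $\bZ$ as side information, they use two more K\"orner-Marton codes.

The first conveys all differences $X_i-Y_i$ computed in $\F_3$, an embedding as in \cite{KP}. Each has conditional entropy $p$ bits. The second conveys $X_iX_j+Y_iY_j\in\F_2$ for each occurring pair. This bit vanishes when $Z_i=Z_j=0$, so its conditional entropy is at most $2p$. The excess rate is thus at most
\[
l^2+2pml+4pml^2\leq(6pm+1)\,l^2\ .
\]

{\bf Decoding:} For each occurring pair, the receiver needs $X_i$ only when $Z_j=1$. If $Z_i=1$, the sign of $X_i-Y_i$ in $\F_3$ reveals $X_i$. If $Z_i=0$, then $X_iX_j+Y_iY_j=X_i$. Hence all requested forms can be evaluated.

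\begin{thebibliography}{99}
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
\bibitem{M1} D. Malak, ``Distributed structured matrix multiplication,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2405.02904.
\bibitem{Win} S. Winograd, ``A new algorithm for inner product,'' \emph{IEEE Trans. Comput.}, vol. C-17, no. 7, 1968.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 1, 1987.
\bibitem{M2} D. Malak, ``Structured codes for distributed matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 7, 2026, arXiv:2501.00371.
\bibitem{NW} C. Nair and Y. N. Wang, ``On optimal weighted-sum rates for the modulo sum problem,'' in \emph{Proc. IEEE ISIT}, 2020.
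\bibitem{CZ} X. Cai and M. Zhu, ``Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion,'' arXiv:2611.02684, 2026.
\bibitem{GT} B. Green and T. Tao, ``An inverse theorem for the Gowers $U^3(G)$ norm,'' \emph{Proc. Edinburgh Math. Soc.}, vol. 51, 2008.
\bibitem{Sam} A. Samorodnitsky, ``Low-degree tests at large distances,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{AH} R. Ahlswede and T. S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{MST} F. J. MacWilliams, N. J. A. Sloane, and J. G. Thompson, ``Good self dual codes exist,'' \emph{Discrete Math.}, vol. 3, 1972.
\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, ``Quantum error correction and orthogonal geometry,'' \emph{Phys. Rev. Lett.}, vol. 78, 1997.
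\bibitem{KM77} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 6, 1973.
\bibitem{Csi} I. Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 4, 1982.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using Abelian group codes,'' arXiv:0808.2659, 2008.
\end{thebibliography}

\end{document}
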